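# A Sum Rule for the Exponential Cost of Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of exponential-utility reinforcement learning (RL) in one fixed episodic MDP varies with the risk parameter $\beta$. The known lower bounds contain the factor $e^{|\beta|(H-1)/2}$, where $H$ is the horizon, but they use a different MDP for each $\beta$. We ask for how many risk parameters a single MDP can be that hard. Write the regret over $K$ episodes as at most $e^{\Gamma(\beta)}\,\mathrm{poly}(S,A,H,\ln K)\sqrt K$, for all $K$, where $S$ and $A$ are the numbers of states and actions. For risk-seeking RL, we give an algorithm with
$$\int_0^\infty \Gamma(\beta)\,\frac{d\beta}{\beta^2}\le (H-1)\ln 4$$
in every MDP, and we show that the constant $\ln4$ cannot be lowered. For risk-averse RL, the best possible value of the corresponding integral is $\Theta(SAH^2)$. We also find the exact exponent that one MDP can force across a range of risk parameters. On $[\beta_0,2^m\beta_0]$ it is $\beta(H-1)/(m+2)$, whereas under risk aversion it remains $|\beta|(H-1)/2$.

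## 1 INTRODUCTION

In risk-sensitive RL with the exponential utility (Howard and Matheson, 1972), a policy $\pi$ with random return $R$ has the value
$$V^\pi_\beta:=\frac1\beta\ln\mathbb E^\pi[e^{\beta R}].\tag{1}$$
A positive $\beta$ models risk seeking and a negative $\beta$ models risk aversion. Learning under this criterion is expensive: Fei et al. (2020) prove a regret lower bound that grows exponentially in $|\beta|H$. The standard hard instance contains a transition of probability about $e^{-|\beta|(H-1)}$, so it is built for one value of $\beta$.

Hu and Leung (2023) express the cost through statistics of the MDP, chiefly the per-step coefficient of variation (CV) of the optimal exponential value function. This statistic is at most $p_{\min}^{-1/2}$ for every $\beta$, where $p_{\min}$ is the smallest nonzero transition probability. In a fixed MDP, it therefore cannot grow exponentially in $|\beta|$ forever. This suggests the following question.

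> *The environment is fixed, while the risk parameter depends on the user. For how many risk parameters can the same MDP be exponentially hard?*

Their bound does not answer it. An MDP may contain rare transitions at many scales. Moreover, the bound is stated for sufficiently many episodes, and its lower-order terms are exponential even in MDPs with zero CV.

Our answer starts from the identity $(e^{\beta R})^2=e^{2\beta R}$. The second moment that makes learning hard at $\beta$ is the objective at $2\beta$. For a risk seeker, hardness at $\beta$ thus forces the optimal value to rise between $\beta$ and $2\beta$, and its total rise is at most $H-1$. Under risk aversion the optimal policy can avoid the large second moment by switching actions, and the argument survives only for each state-action pair separately.

Our contributions are as follows.

1. We prove a sum rule for risk-seeking RL (Theorem 1). The total exponent that an MDP can impose, over all $\beta>0$, is at most $(H-1)\ln4$ regardless of its size. The constant is sharp. The guarantee holds for every number of episodes and needs no prior knowledge of the MDP.
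2. We show that the corresponding total for risk-averse RL is $\Theta(SAH^2)$ (Theorem 2). Up to constants, every triple of timestep, state and action can be hard at its own scale of $\beta$.
3. We determine the exponent that one MDP can force simultaneously across any interval of positive risk parameters (Theorem 3). It is below $\beta(H-1)/2$ as soon as the interval contains two points. For negative parameters there is no such decay.

### 1.1 Related Works

Fei et al. (2020, 2021) and Liang and Luo (2022) give worst-case regret bounds, and Fei and Xu (2022) give gap-dependent ones. The closest works are Hu and Leung (2023) and Essakine and Vernade (2026). The latter obtain tight exponential dependence for best-policy identification, in terms of $e^{|\beta|G_{\max}}$ with $G_{\max}$ the largest attainable return. They also identify the squared CV of $e^{\beta R}$ as the governing quantity. These works treat one $\beta$ at a time, and their exponential terms grow without bound in $|\beta|$ on a fixed MDP. Marthe et al. (2025) follow the optimal policy of a known MDP as $\beta$ varies. We know of no earlier result that constrains the cost of learning one MDP jointly across risk parameters.

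Several of our tools are borrowed. We use optimism over models (Jaksch et al., 2010), truncation of heavy tails (Bubeck et al., 2013), and exploration by inverse counts (Ménard et al., 2021). The Hellinger change of measure is that of second-order regret analyses (Wang et al., 2024a,b). Lemma 5 adapts the argument of Hadiji and Stoltz (2023) for bandits with unknown range, which Genalti and Metelli (2026) extend to heavy tails.

## 2 PRELIMINARIES

### 2.1 Episodic MDP

An MDP $M$ has $S\ge2$ states, $A\ge2$ actions, horizon $H\ge3$ and a fixed initial state $s_1$. Its kernels $P_h(\cdot|s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$ are unknown. Policies are deterministic and Markov, and the return is $R=\sum_{h=1}^Hr_h(s_h,a_h)$. We write
$$G:=H-1.$$
The first reward of a policy is not random, so its return lies in an interval of length $G$.

### 2.2 Risk-sensitive Reinforcement Learning

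For $\beta\ne0$, the optimal values satisfy $V^*_{\beta,H+1}=0$ and
$$Q^*_{\beta,h}(s,a)=r_h(s,a)+\tfrac1\beta\ln[P_he^{\beta V^*_{\beta,h+1}}](s,a),\qquad V^*_{\beta,h}(s)=\max_aQ^*_{\beta,h}(s,a).$$
Put $V^*_\beta:=V^*_{\beta,1}(s_1)=\max_\pi V^\pi_\beta$. By Jensen's inequality, all these values are nondecreasing in $\beta$. The limit $V_0^*$ is the risk-neutral optimum, the limit $V^*_\infty$ is the largest attainable return, and $V^*_\infty-V^*_0\le G$.

The statistic of Hu and Leung (2023) is the maximum over $(s,a)$ of $c_{\beta,h}(s,a)\ge0$, where
$$1+c_{\beta,h}(s,a)^2:=\frac{[P_he^{2\beta V^*_{\beta,h+1}}](s,a)}{[P_he^{\beta V^*_{\beta,h+1}}](s,a)^2}.$$

An algorithm is given $(S,A,H,K,\beta)$ and plays policies $\pi^1,\dots,\pi^K$, chosen from past observations and possibly at random. We assume that it depends measurably on $\beta$. Its regret is
$$\mathrm{Regret}(M,\beta,K):=\mathbb E\sum_{k=1}^K\Delta_k,\qquad\Delta_k:=V^*_\beta-V^{\pi^k}_\beta .$$

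### 2.3 The Exponential Budget

Let $\iota:=\ln(2SAHK)$. Fix any $q\ge10$ and put $\Psi(K):=(SAH\iota)^q\sqrt K$. Our theorems hold for every such $q$. The *exponent* of an algorithm is
$$\Gamma(M,\beta):=\sup_{K\ge1}\ \ln^+\frac{\mathrm{Regret}(M,\beta,K)}{\Psi(K)}.$$
Its *budgets* on $M$, and the minimax budgets, are
$$B^\pm(M):=\int_0^\infty\Gamma(M,\pm b)\frac{db}{b^2},\qquad\mathcal B^\pm(S,A,H):=\inf_{\text{algorithms}}\ \sup_M B^\pm(M).$$
Thus the budget integrates the coefficient of $|\beta|$ in the exponent against $d\ln|\beta|$. Paying the factor $e^{|\beta|G/2}$ throughout one doubling of $|\beta|$ uses $(G\ln2)/2$ of it. Paying that factor at every $\beta$ would make the budget infinite.

## 3 THE CAPPED OPTIMISM ALGORITHM FOR RISK-SEEKING RL

Let $d(p,p')^2:=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Let $n_h^k(s,a)$ and $\widehat P^k_h(\cdot|s,a)$ be the visit count and the empirical kernel before episode $k$. The confidence set $\mathcal C^k$ consists of the MDPs $(P',r')$ such that, whenever $n_h^k(s,a)\ge1$,
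$$r'_h(s,a)=r_h(s,a),\qquad d\big(P'_h(\cdot|s,a),\widehat P_h^k(\cdot|s,a)\big)^2\le\frac{2S\iota}{n_h^k(s,a)}.$$

Plain optimism over $\mathcal C^k$ would keep searching for unseen returns that are worth a factor $e^{\beta G}$. Algorithm 1 caps the utility of a trajectory *relative to the value being claimed*. The risk-averse algorithm is given in Appendix C.

**Algorithm 1** CAPPED OPTIMISM ($\beta>0$)

1. **Input:** $\tau\ge1$, by default $\tau=1$. Set $\theta\leftarrow3\tau\sqrt K$.
2. **For** $k=1,\dots,K$:
   - Let $(\pi^k,M^k,v_k)$ maximize $v$ over policies $\pi$, models $M'\in\mathcal C^k$ and $v\in[0,H]$, subject to
   $$\mathbb E^\pi_{M'}\min\{e^{\beta(R-v)},\theta\}\ge1.$$
   - Play $\pi^k$ and update the confidence set.

The maximum exists by compactness, since $v=0$ is feasible. Ties are broken in a fixed order. Our concern is statistical, and we do not claim that this maximization is efficient.

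Let $\mathbb P^\pi_M$ be the law of a trajectory, including its rewards. Define
$$Z_k:=\frac1H\sum_{h=1}^H\frac1{n_h^k(s_h,a_h)+1},\qquad w_k:=16SH^2\iota\,\mathbb E_M^{\pi^k}Z_k,\qquad D:=16S^2AH^2\iota^2.$$
The next three lemmas hold for any algorithm. Their proofs are in Appendix A.

**Lemma 1** (Confidence). *The event $\mathcal E:=\{M\in\mathcal C^k\text{ for all }k\}$ has probability at least $1-1/K$. On $\mathcal E$, the laws of the reward and next state at $(h,s,a)$ under $M$ and under any $M'\in\mathcal C^k$ satisfy $d^2\le16S\iota/(n_h^k(s,a)+1)$.*

**Lemma 2** (Total uncertainty). *On $\mathcal E$, $d(\mathbb P^{\pi^k}_M,\mathbb P^{\pi^k}_{M'})^2\le w_k$ for all $M'\in\mathcal C^k$. Moreover, $\mathbb E\sum_kw_k\le D$.*

**Lemma 3** (Change of measure).

*(i) For finitely supported laws $p,p'$ with $d=d(p,p')$, and for $X\ge0$,*
$$-2d\sqrt{\mathbb E_pX^2}\le\mathbb E_{p'}X-\mathbb E_pX\le2d\sqrt{\mathbb E_pX^2}+d^2\|X\|_\infty.$$

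*(ii) If $|\beta|\le1/H$, the values of $\pi$ in $M$ and $M'$ differ by at most $2H\,d(\mathbb P^\pi_M,\mathbb P^\pi_{M'})$.*

*(iii) If $|\beta|\ge1/H$ and $\Delta\in[0,H]$, then $\Delta\le2H(1-e^{-|\beta|\Delta})$.*

## 4 REGRET ANALYSIS

Fix $\beta>0$ and define
$$\Sigma_\beta:=\exp\big(2\beta(V^*_{2\beta}-V^*_\beta)\big)\ge1,\qquad Y:=e^{\beta(R-V^*_\beta)}.$$
By the definition of $V^*_{2\beta}$, *every* policy satisfies $\mathbb E_M^\pi Y^2\le\Sigma_\beta$. A $\beta$-optimal policy $\pi^*$ satisfies $\mathbb E_M^{\pi^*}Y=1$.

Put $\epsilon:=\Sigma_\beta/\theta$. We claim that on $\mathcal E$,
$$\Delta_k\le2H\big(\epsilon+4\sqrt{\Sigma_\beta w_k}+\theta w_k\big).\tag{2}$$
This is trivial if $\epsilon>1$. If $\beta\le1/H$, the cap is inactive because $\theta>e$. Then $v_k\ge V_\beta^*$ is the value of $\pi^k$ in $M^k$, and (2) follows from Lemmas 2 and 3(ii).

Now suppose $\epsilon\le1$ and $\beta>1/H$, and let $X:=\min\{(1+\epsilon)Y,\theta\}$. Since $\min\{x,\theta\}\ge x-x^2/(4\theta)$,
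$$\mathbb E_M^{\pi^*}X\ge1+\epsilon-\frac{(1+\epsilon)^2\Sigma_\beta}{4\theta}\ge1 .$$
Hence $v_k\ge V^*_\beta-\beta^{-1}\ln(1+\epsilon)$, which implies $\mathbb E^{\pi^k}_{M^k}X\ge1$. We have $X\le\theta$ and $\mathbb E_M^{\pi^k}X^2\le4\Sigma_\beta$. Lemmas 2 and 3(i) therefore give
$$1\le(1+\epsilon)e^{-\beta\Delta_k}+4\sqrt{\Sigma_\beta w_k}+\theta w_k .$$
Lemma 3(iii) now yields (2).

Summing (2), and using the Cauchy–Schwarz inequality with Lemmas 1 and 2, bounds the regret by
$$H+2H\big(K\Sigma_\beta/\theta+4\sqrt{\Sigma_\beta KD}+\theta D\big).$$
Since $2\sqrt{\Sigma_\beta}\le\tau+\Sigma_\beta/\tau$, we conclude that for every $K\ge1$,
$$\mathrm{Regret}(M,\beta,K)\le11HD\Big(\tau+\frac{\Sigma_\beta}\tau\Big)\sqrt K.\tag{3}$$

For a bounded monotone function $f$ on $(0,\infty)$, Frullani's formula states that
$$\int_0^\infty\big(f(2b)-f(b)\big)\frac{db}b=\big(f(\infty)-f(0+)\big)\ln2 .$$
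With $f(b)=V_b^*$, it gives the identity
$$\int_0^\infty\ln\Sigma_\beta\,\frac{d\beta}{\beta^2}=(V^*_\infty-V^*_0)\ln4.\tag{4}$$
The per-step CV obeys a local version of (4) for both signs of $\beta$.

**Lemma 4** (Sum rule for the CV). *For every $(h,s,a)$ and either sign,*
$$\int_0^\infty\ln\big(1+c_{\pm b,h}(s,a)^2\big)\frac{db}{b^2}\le(H-h)\ln4 .$$

*Proof.* Monotonicity in the risk parameter gives $2\beta V^*_{\beta,h+1}\le2\beta V^*_{2\beta,h+1}$ for either sign of $\beta$. Hence $\ln(1+c_{\beta,h}^2)\le2\beta(Q^*_{2\beta,h}-Q^*_{\beta,h})$. The value $Q^*_{\beta,h}(s,a)$ is monotone in $\beta$ and stays in an interval of length $H-h$. Apply Frullani's formula. ∎

## 5 MAIN RESULTS

**Theorem 1** (Sum rule for risk-seeking RL). *Algorithm 1 with $\tau=1$ satisfies, for all $M$, $\beta>0$ and $K\ge1$,*
$$\mathrm{Regret}(M,\beta,K)\le352\,S^2AH^3\iota^2\;e^{2\beta(V^*_{2\beta}-V^*_\beta)}\sqrt K,\tag{5}$$
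*and $B^+(M)\le(V^*_\infty-V^*_0)\ln4$. Moreover,*
$$H-1\le\mathcal B^+(S,A,H)\le(H-1)\ln4,$$
*and for every $S\ge3$,*
$$\lim_{A\to\infty}\mathcal B^+(S,A,H)=(H-1)\ln4 .$$

The upper bounds follow from (3) and (4), because (5) gives $\Gamma(M,\beta)\le\ln\Sigma_\beta$. The lower bounds are proved in Appendix B. Since the increments $V^*_{2\beta}-V^*_\beta$ telescope, (5) also has the following consequence.

**Corollary 1.1.** *Fix an MDP, $\beta_0>0$ and $\gamma>0$. At all $\beta\in\{2^j\beta_0:j\in\mathbb Z\}$, with fewer than $2/\gamma$ exceptions, Algorithm 1 has regret at most $352S^2AH^3\iota^2e^{\gamma\beta(H-1)}\sqrt K$ for every $K$.*

A finite budget is not a by-product of worst-case optimality. The two are in fact incompatible, as Appendix B also shows.

**Corollary 1.2.** *Suppose an algorithm has $\sup_M\Gamma(M,\beta)\le(\gamma+o(1))\beta(H-1)$ as $\beta\to\infty$, with $\gamma<1$. Then $B^+(M)=\infty$ for some deterministic MDP $M$.*

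Under risk aversion, the budget grows with the size of the MDP, and this conflict disappears. The proof is in Appendices C and D.

**Theorem 2** (Budget for risk-averse RL).
$$\frac{(S-1)(A-1)(H-1)(H-2)}{64}\le\mathcal B^-(S,A,H)\le3SAH^2 .$$
*The upper bound is attained by an algorithm whose regret is also at most $7He^{|\beta|(H-1)/2}\sqrt{DK}$ for all $M$, $\beta<0$ and $K$.*

Finally, we exchange the quantifiers in the usual lower bound. We ask for one MDP that is hard across a given interval of risk parameters, at the same large $K$. The proof is in Appendix E.

**Theorem 3** (Simultaneous exponent). *Let $0<\beta_0\le\beta_1$. Write $\beta_1/\beta_0=2^m\rho$ with an integer $m\ge0$ and $\rho\in[1,2)$, and put*
$$g:=\frac{H-1}{m+1+\rho}.$$

*(a) Run Algorithm 1 with $\tau=e^{\beta g}$. Every MDP has some $\beta\in\{\beta_0,2\beta_0,\dots,2^m\beta_0,\beta_1\}$ at which the regret is at most $22HD\,e^{\beta g}\sqrt K$ for all $K$.*

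*(b) Let $S\ge m+3$ and $K\ge e^{2\beta_1g}$. For every algorithm and every $I\subset[\beta_0,\beta_1]$ with $|I|<A$, one MDP satisfies*
$$\mathrm{Regret}(M,\beta,K)\ge\frac{e^{\beta g}-1}{72(m+2)\beta}\sqrt K\qquad\text{for all }\beta\in I.$$

*(c) Let $J:=\lceil4\beta_1(H-1)\rceil$ and $K\ge2^J$. For every algorithm and every $I\subset[-\beta_1,0)$ with $|I|<\lfloor A/J\rfloor$, one MDP satisfies*
$$\mathrm{Regret}(M,\beta,K)\ge\frac1{32}\sqrt{\frac{e^{|\beta|(H-1)}-1}{|\beta|J}\,K}\qquad\text{for all }\beta\in I.$$

Parts (a) and (b) match up to polynomial factors. For a single parameter they recover the factor $e^{\beta(H-1)/2}$. An MDP that must be hard at both $\beta_0$ and $2\beta_0$ can force only $e^{\beta(H-1)/3}$. Adding $4\beta_0$ lowers this to $e^{\beta(H-1)/4}$. By part (c), polynomially many actions suffice to keep the full exponent under risk aversion.

The proof also covers a random $\beta$. For any distribution on the interval, one MDP satisfies the bound in (b) with probability at least $1-1/A$, and one satisfies the bound in (c) with probability at least $1-1/\lfloor A/J\rfloor$.

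## 6 CONCLUSIONS

A fixed MDP has a finite supply of exponential hardness to distribute among risk parameters. For risk seekers, the supply is at most $(H-1)\ln4$, and this constant is sharp. For risk-averse learners, it is of order $SAH^2$. The two signs of $\beta$ share the same worst-case exponent, but they behave differently once the environment is held fixed.

We have not optimized the polynomial factors. The exact risk-seeking budget for small $A$, the constant in Theorem 2, and an efficient version of Algorithm 1 remain open.

## A PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* For $n$ independent samples from a law $P$ on $S$ points, the method of types gives $\Pr(\mathrm{KL}(\widehat P\|P)>x)\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Also $d^2\le\mathrm{KL}$. For $n\le K$ and $x=2S\iota/n$, this probability is at most $e^{-2\iota}$. A union bound over $(h,s,a,n)$ proves the first claim.

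For $n\ge1$, the triangle inequality gives $d^2\le8S\iota/n\le16S\iota/(n+1)$. For $n=0$, use $d^2\le2$. ∎

*Proof of Lemma 2.* Let $\mathbb Q_h$ be the law of the trajectory of $\pi^k$ when the first $h$ steps follow $M$ and the rest follow $M'$. The laws $\mathbb Q_h$ and $\mathbb Q_{h-1}$ differ only in the kernel at step $h$. By Lemma 1,
$$d(\mathbb Q_h,\mathbb Q_{h-1})^2\le\mathbb E_M^{\pi^k}\frac{16S\iota}{n_h^k(s_h,a_h)+1}.$$
The triangle and Cauchy–Schwarz inequalities give $d(\mathbb Q_H,\mathbb Q_0)^2\le w_k$.

Along the trajectories actually observed, $\sum_kZ_k\le SA(1+\ln K)\le SA\iota$. Taking expectations gives $\mathbb E\sum_kw_k\le D$. ∎

*Proof of Lemma 3.* For (i), write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and apply Cauchy–Schwarz to the first term.

For (ii), total variation distance is at most $d$, and any two values of $e^{\beta R}$ have ratio at most $e^{|\beta|H}$. The logarithms of the two expectations therefore differ by at most $(e^{|\beta|H}-1)d\le2|\beta|Hd$.

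For (iii), the inequality $1-e^{-x}\ge x/(1+x)$ gives $\Delta\le(\Delta+1/|\beta|)(1-e^{-|\beta|\Delta})$. ∎

## B PROOF OF THE LOWER BOUNDS IN THEOREM 1

In a *lottery MDP*, the first action, called an *arm*, earns a reward in $[0,1]$ and leads to a random absorbing state. A state with *prize* $u\in[0,G]$ pays $u/G$ at each remaining step. One state per prize suffices, because the dynamics may depend on $h$. The *gap* of an arm is $V_\beta^*$ minus its value. Fix any algorithm.

**Lemma 5** (Hidden prize). *Let $M'$ be obtained from a lottery MDP $M$ by moving mass $p$ from one prize to another, for each arm in a set $\mathcal H$. Suppose that at parameter $\beta$, arms in $\mathcal H$ have gap at least $\delta\in(0,1]$ in $M$, and all other arms have gap at least $\delta$ in $M'$. Put $\Gamma=\Gamma(M,\beta)$, $\Gamma'=\Gamma(M',\beta)$ and $\psi=(SAH\ln(2SAH/p^2))^q$. Then*
$$2\Gamma+\Gamma'\ \ge\ \Gamma+\max\{\Gamma,\Gamma'\}\ \ge\ \ln\frac{\delta^2}{32p\psi^2}.$$

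*Proof.* We may assume that $\bar\Gamma:=\max\{\Gamma,\Gamma'\}$ is finite. Let $C:=4\psi/\delta$ and $K:=\lceil C^2e^{2\bar\Gamma}\rceil$, so that $\sqrt K\le2Ce^{\bar\Gamma}$. We must show that $e^{\Gamma+\bar\Gamma}\ge1/(2pC^2)$. This is immediate if $K>p^{-2}$.

Otherwise $\Psi(K)\le\psi\sqrt K$. Let $N$ be the number of episodes that play an arm in $\mathcal H$. The gap assumptions give
$$\mathbb E_MN\le\tfrac14Ce^\Gamma\sqrt K\le\tfrac K4,\qquad\mathbb E_{M'}[K-N]\le\tfrac14Ce^{\Gamma'}\sqrt K\le\tfrac K4 .$$
The laws of the two runs are thus at total variation distance at least $1/2$. They can be coupled to agree until the moved mass is first drawn, so this distance is at most $p\,\mathbb E_MN\le pC^2e^{\Gamma+\bar\Gamma}/2$. ∎

### B.1 The Bound $H-1$ and Corollary 1.2

Fix $\eta\in(0,1)$. In the deterministic MDP $M_0$, arm 1 has first reward $\eta$, the other arms have first reward $0$, and the prize is always $0$. In $M_x$, the other arms instead win prize $G$ with probability $e^{-x}$.

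If $\beta\ge x/(G-2\eta)$, their value in $M_x$ is at least $G-x/\beta\ge2\eta$. Lemma 5 then gives
$$\Gamma(M_0,\beta)+\max\{\Gamma(M_0,\beta),\Gamma(M_x,\beta)\}\ge x-O(\ln x),\tag{6}$$
uniformly in such $\beta$, as $x\to\infty$.

Integrate (6) against $d\beta/\beta^2$ over $\beta\ge x/(G-2\eta)$. If $B^+(M_0)<\infty$, the contribution of $M_0$ tends to zero, so $\liminf_xB^+(M_x)\ge G-2\eta$. As $\eta$ is arbitrary, $\mathcal B^+\ge G$.

For Corollary 1.2, choose $\eta<(1-\gamma)G/2$ and take $x=\beta(G-2\eta)$ in (6). This gives $\Gamma(M_0,\beta)\ge((1-\gamma)G-2\eta-o(1))\beta$, so $B^+(M_0)=\infty$. ∎

### B.2 The Sharp Constant

The construction above is hard only when the hidden prize dominates the value. To reach $\ln4$, we also use smaller $\beta$, where the prize gives an exponentially small advantage. The cost of searching for it must then vary with $\beta$. We arrange this by making a different pair of arms competitive on each short interval of parameters.

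Fix $\eta\in(0,1)$, $L>1$ and an integer $n\ge1$. Put $u:=G-\eta$ and $z_\ell:=(2L)^\ell$. The *blocks* $[z_\ell/2,Lz_\ell]$, for $1\le\ell\le n$, have disjoint interiors. Subdivide them into *cells* $(t_j,t_{j+1})$, for $1\le j\le N$, and let $\ell(j)$ be the block of cell $j$. Assume $S\ge3$ and $A\ge2N$, and let $y$ be large.

The MDP $M_0$ has two arms for each cell.

- *Leader $j$* has first reward $y^{-1}\sum_{i\le j}1/t_i$. It wins prize $\eta$ with probability $e^{-j}$, and prize $0$ otherwise.
- *Follower $j$* has the same lottery, and its first reward is smaller by
$$\delta_j:=y^{-2}\exp\big(-yu(z_{\ell(j)}-t_j)_+\big).$$

Any remaining arms copy leader 1. In $M_\ell$, each follower of block $\ell$ has mass $p_\ell:=e^{-yuz_\ell}$ moved from prize $0$ to prize $G$. These are valid MDPs for large $y$.

Fix $t$ in a cell $j$ of block $\ell$, set $\beta=yt$, and let $y\to\infty$. The value of leader $j'$ is
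$$\eta+\frac1y\Big(\sum_{i\le j'}\Big(\frac1{t_i}-\frac1t\Big)+o(1)\Big).$$
The sum is uniquely maximized at $j'=j$. Since $\delta_j\le y^{-2}$, for large $y$ leader $j$ is optimal in $M_0$, and every follower has gap at least $\delta_j$ there.

In $M_\ell$, the value of follower $j$ exceeds that of leader $j$ by at least
$$-\delta_j+\frac1\beta\ln\Big(1+\frac{p_\ell(e^{\beta G}-1)}{e^{\beta\eta}}\Big)\ \ge\ -\delta_j+\frac{e^{-yu(z_\ell-t)_+}}{4yt}\ \ge\ \Big(\frac y{4t}-1\Big)\delta_j\ \ge\ \delta_j .$$
Here we used $e^{\beta G}-1\ge e^{\beta G}/2$ and $\ln(1+x/2)\ge\min\{x,1\}/4$. Every unchanged arm thus has gap at least $\delta_j$ in $M_\ell$. By Lemma 5,
$$\liminf_{y\to\infty}\frac{2\Gamma(M_0,yt)+\Gamma(M_\ell,yt)}y\ge u\min\{z_\ell,\,2t_j-z_\ell\}.$$

For any $M$, we have $B^+(M)=\int_0^\infty y^{-1}\Gamma(M,yt)\,dt/t^2$. Summing over the blocks and applying Fatou's lemma gives
$$(n+2)\sup_MB^+(M)\ge u\sum_{j=1}^N\int_{t_j}^{t_{j+1}}\min\{z_{\ell(j)},2t_j-z_{\ell(j)}\}\frac{dt}{t^2}.$$
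As the cells are refined, the right side tends to $nu(\ln4-1/L)$, because
$$\int_{z/2}^z\frac{2t-z}{t^2}\,dt+\int_z^{Lz}\frac z{t^2}\,dt=\ln4-\frac1L .$$
Hence $\liminf_{A\to\infty}\mathcal B^+\ge\frac n{n+2}(G-\eta)(\ln4-1/L)$. Let $n,L\to\infty$ and $\eta\to0$. ∎

## C ALGORITHM AND REGRET ANALYSIS FOR RISK-AVERSE RL

Write $\beta=-b$, and put $W_h(s):=e^{-bV^*_{\beta,h}(s)}$ and $W_h(s,a):=e^{-bQ^*_{\beta,h}(s,a)}$.

**Algorithm 2** EXPLORATION FOLLOWED BY OPTIMISM ($\beta<0$)

1. **For** $k\le K_0:=\lceil\sqrt K\rceil$: let $(\pi^k,M^k)$ maximize $\mathbb E^\pi_{M'}Z_k$ over policies $\pi$ and $M'\in\mathcal C^k$, and play $\pi^k$.
2. **For** $k>K_0$: set $U_{H+1}=1$ and compute
$$U_h(s,a)=\min_{(P',r')\in\mathcal C^k}e^{-br'_h(s,a)}[P'_hU_{h+1}](s,a),\qquad U_h(s)=\min_aU_h(s,a).$$
Play $\pi_h^k(s)\in\arg\min_aU_h(s,a)$.

### C.1 The Worst-case Bound

Let $k>K_0$. The set $\mathcal C^k$ is a product over $(h,s,a)$, so the minimizers form a model $M^k\in\mathcal C^k$. On $\mathcal E$, backward induction gives $U_h\le W_h$, and hence $\mathbb E_{M^k}^{\pi^k}e^{-bR}\le W_1(s_1)$. Define
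$$\kappa_k:=\frac{\mathbb E_M^{\pi^k}e^{-2bR}}{(\mathbb E_M^{\pi^k}e^{-bR})^2}\in[1,e^{bG}].$$
The lower inequality of Lemma 3(i) gives $1-e^{-b\Delta_k}\le2\sqrt{\kappa_kw_k}$. By Lemma 3(iii) if $b\ge1/H$, and by Lemma 3(ii) otherwise,
$$\Delta_k\le4H\sqrt{\kappa_kw_k}\qquad\text{on }\mathcal E.\tag{7}$$
The first phase and the failure of $\mathcal E$ together cost at most $3H\sqrt K$. Summing (7) proves the bound $7He^{bG/2}\sqrt{DK}$.

### C.2 The Problem-dependent Bound

Let $\mu_h(s):=\max_\pi\mathbb P_M^\pi(s_h=s)$, and define
$$x_h(s):=\ln^+\frac1{4SH^2\mu_h(s)},\qquad\Pi_b:=\prod_{h=1}^H\max_{s,a}\big(1+c_{-b,h}(s,a)^2\big).$$
Call a pair $(h,s)$ *relevant* if $x_h(s)\le3bH$, and *common* if $\mu_h(s)\ge e^{-2bH}$. Let $\xi_b$ be the largest $x_h(s)$ among relevant pairs. We will show that
$$\mathrm{Regret}(M,-b,K)\le2^{18}S^4AH^{10}\iota^3\,\Pi_be^{\xi_b}\sqrt K\le\Pi_be^{\xi_b}\Psi(K).\tag{8}$$
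Put $N:=2^{10}SH^4\iota\Pi_b$. Let $\mathcal F$ be the event that $n_h^{K_0+1}(s,a)+1\ge N$ for all relevant $(h,s)$ and all $a$.

**Step 1: the event $\mathcal F$ rarely fails.** For $k\le K_0$, we have $0\le Z_{K_0+1}\le Z_k\le1$ and $\mathbb E^{\pi^k}_MZ_k\le w_k/16$. On $\mathcal E$, Lemmas 2 and 3(i) give
$$\zeta:=\max_\pi\mathbb E^\pi_MZ_{K_0+1}\le\mathbb E_{M^k}^{\pi^k}Z_k\le2w_k .$$
Averaging over $k\le K_0$ gives $\mathbb E[\zeta\mathbf 1_{\mathcal E}]\le2D/\sqrt K$. If $\mathcal F$ fails at $(h,s,a)$, then $\zeta\ge\mu_h(s)/(HN)\ge e^{-\xi_b}/(4SH^3N)$. By Markov's inequality,
$$\Pr(\mathcal E\setminus\mathcal F)\le2^{17}S^4AH^9\iota^3\,\Pi_be^{\xi_b}/\sqrt K.\tag{9}$$

**Step 2: the actions at common pairs are nearly optimal.** Assume $\mathcal E\cap\mathcal F$ and $k>K_0$. Let $f_h(s)$ be the largest probability, starting from $(h,s)$, of meeting a pair that is not relevant. Set $f_{H+1}=0$ and $\epsilon:=1/(4H^2)$. We claim that
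$$U_h(s,a)\ge\big(1-(H+1-h)\epsilon\big)W_h(s,a)-f_h(s).\tag{10}$$

If $(h,s)$ is not relevant, then $f_h(s)=1$ and (10) is trivial. Otherwise the reward is known, and Lemma 1 puts every admissible $P'_h(\cdot|s,a)$ within distance $\epsilon/(2\sqrt{\Pi_b})$ of the truth. Moreover, at $(s,a)$,
$$P_hU_{h+1}^2\le P_hW_{h+1}^2\le\Pi_b(P_hW_{h+1})^2 .$$
Lemma 3(i) gives $P'_hU_{h+1}\ge P_hU_{h+1}-\epsilon P_hW_{h+1}$. Since $[P_hf_{h+1}](s,a)\le f_h(s)$ and $e^{-br_h}\le1$, backward induction proves (10).

Concatenating a policy that reaches $(h,s)$ with one that attains $f_h(s)$ shows that
$$\mu_h(s)f_h(s)\le\sum_{(h',s')\text{ not relevant}}\mu_{h'}(s')\le\frac{e^{-3bH}}{4H}.$$
At a common pair, therefore, $f_h(s)\le e^{-bH}/(4H)\le W_h(s,a)/(4H)$. For $a=\pi_h^k(s)$, inequality (10) gives
$$W_h(s)\ge U_h(s,a)\ge\Big(1-\frac1{2H}\Big)W_h(s,a).\tag{11}$$

**Step 3: bounding $\kappa_k$.** Let $L_h:=W_{h+1}(s_{h+1})/[P_hW_{h+1}](s_h,a_h)$. By the Bellman equation, every trajectory satisfies
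$$e^{-bR}=W_1(s_1)\prod_{h=1}^H\frac{W_h(s_h,a_h)}{W_h(s_h)}\ \prod_{h=1}^HL_h .$$
If all its pairs are common, (11) bounds the first product by $2$. Successive conditioning gives $\mathbb E_M^{\pi^k}\prod_hL_h^2\le\Pi_b$.

The remaining trajectories have total probability at most $SHe^{-2bH}\le SH\,W_1(s_1)^2$, and $e^{-bR}\le1$ on them. Since $\mathbb E_M^{\pi^k}e^{-bR}\ge W_1(s_1)$, we obtain $\kappa_k\le4\Pi_b+SH\le2SH\Pi_b$.

By (7), the regret is at most
$$3H\sqrt K+4H\sqrt{2SH\Pi_bDK}+HK\Pr(\mathcal E\setminus\mathcal F).$$
Together with (9), this proves (8).

### C.3 Integrating over the Risk Parameter

By (8), $\Gamma(M,-b)\le\ln\Pi_b+\xi_b$. Lemma 4 gives
$$\int_0^\infty\ln\Pi_b\,\frac{db}{b^2}\le SA\sum_{h=1}^H(H-h)\ln4\le SAH^2\ln2 .$$
Each pair with $x=x_h(s)\in(0,\infty)$ contributes at most $\int_{x/(3H)}^\infty x\,db/b^2=3H$ to the integral of $\xi_b$. The other pairs contribute nothing. Therefore
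$$B^-(M)\le SAH^2\ln2+3SH^2\le3SAH^2.\qquad∎$$

## D PROOF OF THE LOWER BOUND IN THEOREM 2

We give each decision its own scale of $\beta$, and then average over a hypercube of instances as in Assouad's method.

**Construction.** There are $S-1$ *live* states, including $s_1$, and one absorbing *dead* state with reward $0$. At a live state, a *safe* action earns $1/2$ and moves to a uniformly random live state. Action 1 is always safe, and so are all actions at steps $1$ and $H$.

Number the remaining triples $(h,s,a)$ with $s$ live as $j=1,\dots,N$. Let $y_{j+1}:=y_j^3$. All asymptotics are as $y_1\to\infty$. Triple $j$ earns $1/2+1/y_j$ and moves to the dead state with probability
$$p_j\in\{e^{-y_j},e^{-y_j^2}\}.$$
Otherwise it moves to a uniformly random live state.

Fix a triple $j=(h,s,a)$, arbitrary choices of $p_i$ for $i\ne j$, and $\beta=-b$ with
$$b\in I_j:=\Big[\frac{4y_j}{H-h},\frac{8y_j}{H-h}\Big].$$
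These intervals are disjoint for large $y_1$. We use the notation $W_h$ of Appendix C. Let $e^{-bv}$ be the average of $W_{h+1}$ over the live states. Then $(H-h)/2\le v\le H$, and the safe action at $(h,s)$ has optimal $Q$-value $1/2+v$.

**The correct action depends on $p_j$.** If $p_j=e^{-y_j}$, the $Q$-value of $a$ is at most
$$\frac12+\frac1{y_j}+\frac{y_j}b\le\frac12+\frac1{y_j}+\frac{H-h}4.$$
In this case we call $a$ *wrong*.

If $p_j=e^{-y_j^2}$, the $Q$-value of $a$ is at least
$$\frac12+\frac1{y_j}+v-\frac{p_je^{bH}}b=\frac12+v+\frac{1-o(1)}{y_j}.$$
At the same $(h,s)$, a triple $i>j$ has $Q$-value at most $1/2+v+y_j^{-3}$. A triple $i<j$ has $Q$-value at most $1/2+1/y_i+y_i^2/b=1/2+o(1)$. In this case we call every action other than $a$ *wrong*.

In both cases, a wrong action has $V^*_{\beta,h}-Q^*_{\beta,h}\ge1/(2y_j)$ for large $y_1$.

**A wrong action causes regret.** The Bellman equation telescopes to
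$$\mathbb E^\pi e^{-bR}-W_1(s_1)=\sum_{i=1}^H\mathbb E^\pi\Big[e^{-b(r_1+\dots+r_{i-1})}\big(W_i(s_i,a_i)-W_i(s_i)\big)\Big],$$
and each term is nonnegative. All rewards are at most $1/2+1/y_1$, and $W_1(s_1)\le e^{-bH/2}$. Every policy visits $(h,s)$ with probability at least $1/(2S)$. If $\pi_h(s)$ is wrong, keeping only that visit gives
$$e^{b(V^*_\beta-V^\pi_\beta)}-1\ge\frac1{2S}\,e^{-bH/y_1}\,\frac b{2y_j}\ge\frac{e^{-8Hy_j/y_1}}{SH}.$$
Thus $V^*_\beta-V^\pi_\beta\ge e^{-o(y_j)}$, uniformly over $b\in I_j$ and the other $p_i$.

**The two cases cannot be told apart.** Take $K=\lfloor e^{y_j}/2\rfloor$. The runs under the two choices of $p_j$ are at total variation distance at most $Ke^{-y_j}\le1/2$. Every policy is wrong at $(h,s)$ under exactly one choice. Under one of the choices, the expected number of wrong episodes is therefore at least $K/4$. For that choice, $\Gamma(M,-b)\ge(1/2-o(1))y_j$.

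Now draw all $p_j$ independently and uniformly from their two values. Since $\int_{I_j}db/b^2=(H-h)/(8y_j)$,
$$\mathbb E\,B^-(M)\ge(1-o(1))(S-1)(A-1)\sum_{h=2}^{H-1}\frac{H-h}{32}.$$
Letting $y_1\to\infty$ proves the bound. ∎

## E PROOF OF THEOREM 3

### E.1 The Upper Bound

Let $f(t):=V^*_{\beta_1/t}$, with $f(0):=V^*_\infty$. For each policy, $t\mapsto(t/\beta_1)\ln\mathbb E^\pi e^{\beta_1R/t}$ is the perspective of a convex function. Hence $f$ is convex.

Suppose that $V^*_{2\beta}-V^*_\beta>g$ at every listed $\beta$. Equivalently, $f(t/2)-f(t)>g$ for $t\in\{1,\rho,2\rho,\dots,2^m\rho\}$. Telescoping gives $f(\rho/2)-f(2^m\rho)>(m+1)g$. Convexity gives
$$f(0)-f(\rho/2)\ge\tfrac\rho2\big(f(0)-f(1)\big)\ge\rho\big(f(1/2)-f(1)\big)>\rho g .$$
Adding the two yields $V^*_\infty-V^*_{\beta_0}>G$, which is impossible. So $\Sigma_\beta\le e^{2\beta g}$ at some listed $\beta$, and (3) proves (a). ∎

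### E.2 A Common Reduction for the Lower Bounds

**Lemma 6** (Duplication). *Consider a base menu of arms and an improved menu with the same first rewards. Suppose that each improved lottery has $\chi^2$-divergence at most $1/(8K)$ from its base lottery. Let $M_0$ contain $n$ copies of the base menu, and let $M_\ell$ have the $\ell$th copy improved. Any spare actions duplicate a base arm.*

*Suppose that at $\beta$, the best improved arm exceeds the best base arm in value by at least $\delta>0$. Then every algorithm has $\mathrm{Regret}(M_\ell,\beta,K)\ge K\delta/4$ for all but at most one $\ell\in\{1,\dots,n\}$.*

*Proof.* Under $M_0$, at most one copy is played in more than $K/2$ episodes in expectation. Take any other $\ell$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality put the runs in $M_\ell$ and $M_0$ within total variation distance $1/4$. In $M_\ell$, the algorithm therefore plays outside copy $\ell$ in at least $K/4$ episodes in expectation. ∎

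The menus below do not depend on $\beta$, and each $\beta$ rules out at most one $\ell$. If $|I|<n$, one $M_\ell$ thus works for all $\beta\in I$. For a random $\beta$, some $M_\ell$ fails with probability at most $1/n$.

### E.3 The Risk-seeking Menu

Take $n=A$ and a single base arm with first reward $0$. For $0\le i\le m+1$, it wins prize $u_i$ with probability $p_i$, where
$$u_i:=G-ig,\qquad x_i:=2^{1-i}g\beta_1,\qquad p_i:=\frac{e^{-x_i}}{2(m+2)}.$$
The remaining mass, which is at least $1/2$, is on prize $0$. The improved arm moves mass $\epsilon\sqrt{p_i}$ from prize $0$ to each $u_i$, where $\epsilon^2:=1/(16(m+2)K)$. Since $(\sum_i\sqrt{p_i})^2\le(m+2)/2$, this is a valid lottery, and $\chi^2\le2(m+2)\epsilon^2=1/(8K)$.

Fix $\beta\in[\beta_0,\beta_1]$ and let $\phi:=\max_i(\beta u_i-x_i)$. The term $i=m+1$ equals $\rho g(\beta-\beta_0)$, so $\phi\ge0$. The base arm thus has $\mathbb Ee^{\beta R}\le\frac32e^\phi$.

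The term $i=1$ exceeds the term $i=0$ by $g(\beta_1-\beta)\ge0$, so some $i\ge1$ attains $\phi$. For this $i$, we have $x_{i-1}=2x_i$ and $u_{i-1}=u_i+g\ge g$. The improvement therefore raises $\mathbb Ee^{\beta R}$ by at least
$$\epsilon\sqrt{p_{i-1}}\,(e^{\beta u_{i-1}}-1)\ge\frac{e^\phi(e^{\beta g}-1)}{4\sqrt2(m+2)\sqrt K}.$$
The relative increase is at least $(e^{\beta g}-1)/(9(m+2)\sqrt K)$, a number in $[0,1]$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, Lemma 6 applies with
$$\delta=\frac{e^{\beta g}-1}{18(m+2)\beta\sqrt K}.$$
This proves (b). ∎

### E.4 The Risk-averse Menu

Take $n=\lfloor A/J\rfloor$. Base arm $j\in\{1,\dots,J\}$ has first reward $1-j/J$. It wins prize $0$ with probability $2^{-j}$, and prize $G$ otherwise. The improvement lowers the probability of prize $0$ by $\epsilon2^{-j/2}$, where $\epsilon:=1/(4\sqrt K)$. This is valid because $K\ge2^J$, and $\chi^2\le2\epsilon^2=1/(8K)$.

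Fix $\beta=-b$ with $0<b\le\beta_1$, and put $z:=e^{bG}-1$. Base arm $j$ has value
$$1-\frac jJ+G-\frac1b\ln(1+2^{-j}z).$$
Let $j$ be optimal and put $t:=2^{-j}z$. We show that $b/J\le t\le1$.

- If $j<J$, comparison with arm $j+1$ gives $\ln\frac{1+t}{1+t/2}\le b/J\le1/4<\ln\frac43$, so $t\le1$. If $j=J$, then $t\le1$ because $2^J\ge e^{\beta_1G}$.
- If $j>1$, comparison with arm $j-1$ gives $b/J\le\ln\frac{1+2t}{1+t}\le t$. If $j=1$, then $t\ge bG/2\ge b/J$.

Improving arm $j$ thus raises its value by at least
$$\frac{\epsilon2^{-j/2}z}{b(1+t)}\ge\frac{\epsilon\sqrt{tz}}{2b}\ge\frac18\sqrt{\frac z{bJK}}.$$
Lemma 6 now proves (c). ∎
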